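# The Critical Radius for Edge Reduction in Euclidean Grid Instances Is Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Heßler and Irnich showed that, in a Euclidean traveling salesman instance on the planar square grid, every optimal tour joins the middle vertex of a full (3×3)-block to two other vertices of the block. We ask how much of the grid must surround a vertex for such a reduction to be valid in $\mathbb Z^d$. For unrounded Euclidean distances, the answer is a ball of radius $\Theta(d)$. For every $d\ge2$, a full ball of radius $d/2+O(\sqrt d)$ contains both tour neighbors of its center. For $d\ge40{,}000$, there are instances with a full ball of radius $d/500$ in which every optimal tour has an arbitrarily long edge at the center. In particular, no block of fixed side length gives a valid reduction in all dimensions.

*Key words:* traveling salesman problem, grid instances, edge elimination, clustered vehicle routing

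## 1. Introduction

A *grid instance* of the *Euclidean traveling salesman problem* (EucTSP) is a finite set $V\subset\mathbb Z^d$, $d\ge2$, with unrounded costs $c_{uw}=|u-w|$. Here $|\cdot|=\|\cdot\|_2$. We write $e_1,\dots,e_d$ for the unit vectors and
$$B_p(v,r)=\{u\in\mathbb Z^d:\|u-v\|_p\le r\}.$$
A radius $r$ is *sufficient* for the $p$-norm if, whenever $B_p(v,r)\subseteq V$, every optimal tour joins $v$ to two vertices of $B_p(v,r)$. All other edges at $v$ can then be deleted without inspecting the rest of the instance. The *critical radius* $R_p(d)$ is the infimum of the sufficient radii. The parameter $p$ only fixes the shape of the neighborhood. Costs are always Euclidean.

Heßler and Irnich (2020, Theorem 1) introduced this type of reduction for the *soft-clustered vehicle-routing problem* (SoftCluVRP), in which all customers of a cluster must share a vehicle. Their (3×3)-block is $B_2(v,\sqrt2)$, so their theorem gives $R_2(2)\le\sqrt2$. Their argument uses that optimal planar tours do not cross themselves, and it does not indicate what happens for $d\ge3$.

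General elimination rules are due to Jonker and Volgenant (1984), Hougardy and Schroeder (2014), and Cook et al. (2023). Zhong (2018) analyzed the first two on random planar instances. Fischer et al. (2017) constructed optimal tours for complete three-dimensional grids. We are not aware of earlier bounds on $R_p(d)$ for $d\ge3$.

We obtain three results:

1. For all $d\ge2$, the Euclidean radius $\frac12(\sqrt{d+3}+2)^2$ is sufficient. The proof is short and uses known exchange moves.
2. For $d\ge40{,}000$, an arbitrarily long edge can be forced at a vertex although all grid points within $d^{3/2}/500$ grid steps of it are present. This construction is our main contribution.
3. Consequently, $R_p(d)=\Theta(d^{1/2+1/p})$ for $1\le p\le2$, and in particular $R_2(d)=\Theta(d)$.

Sections 2, 3, and 4 treat these results in turn, and Section 5 lists what remains open. The longer proofs are in the Appendix.

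## 2. Reduction of the Edge Set

We use the 2-opt and 3-opt moves of Hougardy and Schroeder (2014), together with their device of truncating tour edges at a small sphere. Like Zhong (2018), we apply the moves to two vertices close to the long edge.

**Theorem 1.** *Let $d\ge2$ and $\bar R=\frac12(\sqrt{d+3}+2)^2$. If a grid instance contains $B_2(v,\bar R)$, then no optimal tour has an edge at $v$ longer than $\bar R$.*

*Proof.* Suppose that an optimal tour contains $\{v,x\}$ with $L=c_{vx}>\bar R$. Put $\rho=\frac12\sqrt{d+3}$, so that $\bar R=2(\rho+1)^2$. Let $b=(x-v)/L$ and $m=v+\frac12\bar Rb$. From $\sqrt A\le(A+t^2)/(2t)$ for $t>0$, we get for all $z\in\mathbb R^d$
$$
\begin{aligned}
|z-v|&\le \tfrac12\bar R+\langle z-m,b\rangle+|z-m|^2/\bar R,\\
|z-x|&\le L-\tfrac12\bar R-\langle z-m,b\rangle+|z-m|^2/\bar R.
\end{aligned}\tag{1}
$$

Choose $j$ with $|b_j|\le1/\sqrt d$. Round the other coordinates of $m$ to nearest integers, and replace $m_j$ once by $\lfloor m_j\rfloor$ and once by $\lfloor m_j\rfloor+1$. This gives adjacent grid points $u,w$ within distance $\rho$ of $m$. Since $\rho<\bar R/2$, both lie in $V\setminus\{v,x\}$. Name them so that $u$ precedes $w$ on the Hamiltonian path from $x$ to $v$ contained in the tour. By (1),
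$$c_{vu}+c_{wx}\le L+\frac1{\sqrt d}+\frac{\rho^2}{(\rho+1)^2}<L+1.\tag{2}$$
The last inequality is equivalent to $\sqrt d>\rho/2+3/4+1/(8\rho+4)$. It holds because $1\le\rho\le0.8\sqrt d$ and $0.6\sqrt2>5/6$.

Let $u^+$ be the successor of $u$ and $w^-$ the predecessor of $w$ on this path. Two 2-opt moves give
$$L+c_{uu^+}\le c_{vu}+c_{u^+x},\qquad L+c_{w^-w}\le c_{vw^-}+c_{wx}.\tag{3}$$
The first inequality and (2) exclude $u^+=w$. Hence $(x,\dots,u,w,\dots,v,u^+,\dots,w^-,x)$ is a tour, and
$$L+c_{uu^+}+c_{w^-w}\le c_{vu^+}+c_{w^-x}+1.\tag{4}$$

Let $z$ be the point at distance 1 from $u$ on the segment from $u$ to $u^+$. As $|z-m|\le\rho+1$, (1) yields $|z-v|+|z-x|\le L+1$. The triangle inequality, and the same argument for $w^-$, give
$$c_{vu^+}+c_{u^+x}\le L-1+2c_{uu^+},\qquad c_{vw^-}+c_{w^-x}\le L-1+2c_{w^-w}.\tag{5}$$
The five inequalities in (3)–(5) add up to $c_{vu}+c_{wx}\ge L+1$, contradicting (2). □

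**Corollary 1.** *Consider a Euclidean SoftCluVRP whose depot and customers are distinct points of $\mathbb Z^d$. If one cluster contains $B_2(v,\bar R)$, then no optimal solution has an edge at $v$ longer than $\bar R$.*

*Proof.* The route serving this cluster is an optimal tour of its own vertices. □

## 3. Grid Instances with a Forced Long Edge

**Theorem 2.** *Let $d\ge40{,}000$ and $L>0$. There is a grid instance $V\supseteq B_1(0,d^{3/2}/500)$ with a vertex $x$, $|x|>L$, such that every optimal tour contains the edge $\{0,x\}$.*

We call an edge of length 1 a *unit edge* and a path of such edges a *unit path*. The instance has a Hamiltonian unit path from $0$ to $x$. To beat this path plus the edge $\{0,x\}$, a tour must in effect move the endpoint $0$ toward $x$ by exchanging edges. We arrange that unit edges can move it only a short way, and that longer edges waste more than this gains.

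Throughout, we use the parameters
$$n=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad D=\Big\lfloor\frac{d^{3/2}}{500}\Big\rfloor,\quad k=\Big\lfloor\frac{4(D+1)}n\Big\rfloor+2,\quad W=4k+1,\quad D'=D+W+4.$$
We have $\sqrt n>141$ and $d\le2.001n$. Hence $D+1\le n^{3/2}/175$ and $2W+2\le\frac{32}{175}\sqrt n+20$. It follows that
$$2W+2<\sqrt n/3\qquad\text{and}\qquad 2D'\le n^{3/2}/70.\tag{6}$$

### 3.1. Direction of the Long Edge

Define
$$a=\Big(\underbrace{1,\dots,1}_{n+1},\ \frac1n,\frac2n,\dots,\frac{n-1}n,\ \underbrace{0,\dots,0}_{d-2n}\Big),\qquad \ell(u)=\langle a,u\rangle,\qquad f(u)=\frac{\ell(u)}{|a|}.$$
Note that $a_d=0$ and $|a|\ge\sqrt n$. Let $x$ be a positive integer multiple of $na$ with $|x|>L$. Then $f(x)=|x|$ and $\ell(x)\ge n^2\ge D'+2$. The function $f$ measures progress toward $x$.

**Proposition 1.** *If $z\in\mathbb Z^d$, $|z|>1$, and $\ell(z)\le n^{3/2}/70$, then $|z|\ge f(z)+4/3$.*

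### 3.2. Slabs and Cells

The *level* $h(u)$ of a grid point is the smallest integer that is at least $\ell(u)$ and has the parity of $u_1+\dots+u_d$. Thus $h(0)=0$ and $\ell\le h<\ell+2$. Along a unit edge, $\ell$ changes by at most 1 and the parity flips, so $h$ changes by exactly $\pm1$. Moreover, $h(u+e_j)=h(u)+1$ for $j\le n+1$.

Write $h(u)+4k-1=iW+g$ with integers $i$ and $0\le g\le4k$. We say that $u$ lies in *slab* $i$ and has *tier* $g$. The origin lies in slab 0 and has the highest odd tier, $4k-1$. Since both boundary tiers of a slab are even,
$$\text{a unit edge between different slabs has both ends in even tiers.}\tag{7}$$
Boundaries of a single parity are familiar as *odd cutsets* in statistical mechanics (see Peled 2017).

A *cell* consists of all points of one slab with given coordinates $u_{n+2},\dots,u_d$. A point of a cell is determined by $y=(u_1,\dots,u_n)$ and its tier $g$, and we denote it by $[y,g]$. For $g<4k$, the step $e_{n+1}$ leads from $[y,g]$ to $[y,g+1]$, and a step $e_j$ with $j\le n$ leads to $[y+e_j,g+1]$.

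### 3.3. Hamiltonian Path

Let $N(y)=\|y-\frac12e_1\|_1$ and $Y=\{y\in\mathbb Z^n:N(y)\le D+\frac12\}$. The set $Y$ contains all $y$ with $\|y\|_1\le D$, and its points satisfy $\|y\|_1\le D+1$.

We want to cover the points $[y,g]$, $y\in Y$, by unit paths that stay in their cell. The obstacle is that a cell has more even tiers than odd ones. In high dimension, expansion compensates for this surplus.

**Proposition 2.** *Let $S=\{e_1,\dots,e_n\}$ and $\emptyset\ne X\subseteq Y$. Then $X+S$ and $X-S$ each have more than $(1+1/k)|X|$ elements.*

*Proof.* Choose $j$ with $\sum_{y\in X}|y_j|\le|X|(D+1)/n$, and any $i\ne j$. The lines parallel to $e_j-e_i$ partition $X$ into nonempty parts of sizes $m_1,\dots,m_q$. Within part $s$, the values $y_j$ are distinct integers, so their absolute values sum to at least $m_s(m_s-1)/4$. Therefore
$$|X|^2/q\le\sum_s m_s^2\le|X|\big(1+4(D+1)/n\big)<k|X|,$$
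that is, $q>|X|/k$. The set $X\cup(X+e_j-e_i)$ has at least $|X|+q$ elements, and both $X+S$ and $X-S$ contain a translate of it. □

**Proposition 3.** *Every cell contains finitely many vertex-disjoint unit paths, each with two distinct ends, that cover all its points $[y,g]$ with $y\in Y$. Every other vertex of these paths has odd tier and $N(y)=D+\frac32$, and is called a* port. *The ends of the paths are exactly the ports and, if it lies in the cell, the origin.*

Next we link these paths by isolated chains of points. Such chains are a standard device in hardness proofs for the EucTSP (Papadimitriou 1977).

**Proposition 4.** *There are finite sets $B_1(0,D)\subseteq V_0\subset V\subset\mathbb Z^d$ with $x\in V\setminus V_0$, and a Hamiltonian unit path $H$ of $V$ from $0$ to $x$, such that:*

(i) *every unit edge between vertices of $V$ that is not in $H$ has both ends in $V_0$;*

(ii) *every edge of $H$ with an end in $V_0$ has both ends in the same slab;*

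(iii) *$c_{uw}\ge f(w)-f(u)+4/3$ for all $u,w\in V$ with $c_{uw}>1$ and $f(w)<|x|$.*

### 3.4. Lower Bound on the Tour Length

*Proof of Theorem 2.* Take $V$ and $H$ from Proposition 4. The *excess* of an edge is its length minus 1, and is non-negative. All tours have $|V|$ edges, so an optimal tour minimizes the total excess. Comparison with $H\cup\{\{0,x\}\}$ shows that an optimal tour $T$ has excess at most $|x|-1$.

As in Lin and Kernighan (1973), we follow an alternating trail. Color $T\setminus H$ red and $H\setminus T$ blue. At $0$ and $x$, the red degree exceeds the blue degree by one. Elsewhere the two degrees agree. A maximal alternating trail that leaves $0$ by a red edge therefore ends at $x$ with a red edge. Write it as $u_0=0,w_1,u_1,w_2,\dots$, where $\{u_{i-1},w_i\}$ is red and $\{w_i,u_i\}$ is blue.

Let $t$ be the first index with $f(w_t)\ge|x|$. For $i<t$, call the step from $u_{i-1}$ to $u_i$ *free* if its red edge is a unit edge, and a *jump* otherwise. Let $E$ be the total excess of the red edges of these $t-1$ steps. We claim that
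$$f(u_{t-1})\le E,\quad\text{with strict inequality if there is a jump.}\tag{8}$$

In a free step, $w_i$ and $u_i$ lie in the same slab by (i) and (ii). Together with (7), this has two consequences:

- A free step that starts in an odd tier ends in an odd tier of the same slab.
- A free step that changes the slab ends in an odd tier of an adjacent slab.

Hence the initial run of free steps stays in the odd tiers of slab 0, where $h\le0$ and thus $f\le0$. Any other run of free steps changes the slab at most once, so it raises the level by at most $2W-1$.

Now consider a jump from $u_{i-1}$ to $u_i$, followed by a maximal, possibly empty, run of free steps ending at $u_j$. Then $h(u_j)-h(w_i)\le2W$, and (6) gives
$$f(u_j)-f(w_i)<(2W+2)/|a|<1/3.$$
With (iii), we obtain $f(u_j)-f(u_{i-1})<c_{u_{i-1}w_i}-1$. Summing over the jumps proves (8).

It follows that
$$|x|-1\ \ge\ \operatorname{excess}(T)\ \ge\ E+|w_t-u_{t-1}|-1\ \ge\ f(u_{t-1})+f(w_t-u_{t-1})-1\ \ge\ |x|-1.$$
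Equality holds throughout. Thus there is no jump, $f(u_{t-1})=E=0$, and $w_t-u_{t-1}=x$. Moreover, $\{u_{t-1},w_t\}$ is the only non-unit edge of $T$.

By (i), only one vertex of $V$ is at distance 1 from $x$. The non-unit edge is therefore incident with $x$. Since $f(u_{t-1})=0$, we conclude that $w_t=x$ and $u_{t-1}=0$. □

## 4. Critical Radius

**Corollary 2.** *Let $d\ge40{,}000$. For $1\le p\le2$,*
$$\frac{d^{1/2+1/p}}{500}\ \le\ R_p(d)\ \le\ d^{1/p-1/2}\bar R=\Big(\frac12+o(1)\Big)d^{1/2+1/p}.$$
*For blocks, $\sqrt d/500\le R_\infty(d)\le\bar R$. If $r\ge1$ is an integer and $d\ge250{,}000\,r^2$, a full block of $(2r+1)^d$ vertices implies no bound on the length of the optimal tour edges at its middle vertex.*

*Proof.* Both $B_p(v,d^{1/p-1/2}\bar R)$ for $p\le2$ and $B_\infty(v,\bar R)$ contain $B_2(v,\bar R)$, so Theorem 1 gives the upper bounds. The other statements follow from Theorem 2 and $\|u\|_1\le d^{1-1/p}\|u\|_p$. □

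The EucTSP is the SoftCluVRP with one cluster and one vehicle. Taking $x$ as the depot shows that the radius in Corollary 1 is also optimal up to a constant factor.

## 5. Conclusions

The planar grid reduction has a counterpart in every dimension, but the radius of the ball that it needs grows linearly with the dimension. The upper bound uses only 2-opt and 3-opt moves, whereas the lower bound holds for globally optimal tours. Stronger elimination arguments can therefore reduce this radius by at most a constant factor.

We have not optimized the constants. For $d=2$, Theorem 1 is weaker than the theorem of Heßler and Irnich, and for $d=3$ it gives a radius below 10. Two questions remain open. The first is the smallest dimension in which the block of $3^d$ vertices fails, and we have not decided even the case $d=3$. The second is the order of $R_\infty(d)$, which we only place between $\sqrt d$ and $d$.

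## Appendix

### Proof of Proposition 1

Since $z$ is integral, $\ell(z)\le\|z\|_1\le|z|^2$. If $|z|\le3$, then $|z|-f(z)\ge\sqrt2-9/141>4/3$. If $|z|>3$ and $f(z)\le|z|/2$, the claim is immediate.

In the remaining case, $|z|/2<f(z)\le|z|^2/|a|$, so $|z|>|a|/2$. Put $s=f(z)/|a|$. Then $f(z)\le n/70$ and $1/4<s\le\sqrt n/70$. Let $\psi(\xi)$ be the squared distance from $\xi$ to the nearest integer. As $sa$ is the orthogonal projection of $z$ onto $\mathbb Ra$,
$$|z|^2-f(z)^2=|z-sa|^2\ge\sum_{i=1}^d\psi(sa_i).$$

If $s\le1/2$, the first $n$ coordinates contribute at least $n/16$. If $s>1/2$, we use that $\psi$ is 1-Lipschitz and has integral $1/24$ between consecutive multiples of $1/2$:
$$\sum_{j=0}^{n-1}\psi(sj/n)\ \ge\ n\int_0^1\psi(s\xi)\,d\xi-s\ \ge\ \frac{n\lfloor2s\rfloor}{24s}-s\ \ge\ \frac n{24}-s\ \ge\ \frac n{25}.$$
In both cases,
$$|z|^2-f(z)^2\ge\frac n{25}\ge\frac83\cdot\frac n{70}+\frac{16}9\ge\frac83f(z)+\frac{16}9.$$
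Hence $|z|^2\ge(f(z)+4/3)^2$. □

### Proof of Proposition 3

We use two classical facts on finite bipartite graphs. One side can be covered by a matching if each of its subsets has at least as many neighbors as elements (Hall 1935). If one matching covers a subset of one side and another covers a subset of the other side, then a single matching covers both subsets (Mendelsohn and Dulmage 1958).

*Step 1: Two matchings.* Consider either the tiers $0,\dots,2k$ or the tiers $2k,\dots,4k$ of the cell, with only the unit edges parallel to $e_1,\dots,e_n$. Let $A$ and $A'$ be the sets of points $[y,g]$ in this range with $y\in Y$ and $g$ even and odd, respectively.

Let $\emptyset\ne X\subseteq A$. Among the $k+1$ even tiers, discard one with the fewest points of $X$. For each even tier below it, count the neighbors of $X$ one tier up. For each even tier above it, count the neighbors one tier down. These neighbors lie in distinct tiers. By Proposition 2, their number exceeds
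$$\Big(1+\frac1k\Big)\frac k{k+1}|X|=|X|.$$
Hall's condition thus survives the deletion of the origin, which has odd tier. So some matching covers $A$ and avoids the origin.

Every line parallel to $e_1$ meets $Y$ in an even number of consecutive points. Hence $Y$ splits into pairs $\{y,y+e_1\}$. For each pair and each odd $g$, match $[y,g]$ with $[y+e_1,g+1]$, and $[y+e_1,g]$ with $[y,g-1]$. This matches $A'$ into $A$.

Apply the Mendelsohn–Dulmage theorem to the graph formed by $A$ and its neighbors other than the origin. We obtain a matching that covers $(A\cup A')\setminus\{0\}$, avoids the origin, and has one end of every edge in $A$. Any further vertex that it covers has odd tier and $N(y)=D+\frac32$. These further vertices are the ports. Call the matching $M_1$ for the lower range and $M_2$ for the upper range.

*Step 2: Degrees.* For all $y\in Y$, let $F_1$ contain the edges from $[y,g]$ to $[y,g+1]$ with $g=0,2,\dots,2k-2$. Let $F_2$ contain those with $g=2k+1,2k+3,\dots,4k-1$. In $M_1\cup M_2\cup F_1\cup F_2$, the ports and the origin have degree 1. All other points with $y\in Y$ have degree 2.

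*Step 3: No cycles.* Both $M_1\cup F_2$ and $F_1\cup M_2$ are matchings. A cycle would alternate between them, and also between even and odd tiers. Orient it so that the edges of $F_1\cup M_2$ lead from even to odd tiers. Then each of its edges in $F_1\cup F_2$ increases the coordinate $u_{n+1}$, while the edges of $M_1\cup M_2$ leave it unchanged. The cycle has a vertex outside tier $2k$, so it contains an edge of $F_1\cup F_2$. It therefore cannot close. □

### Proof of Proposition 4

Take the paths of Proposition 3 in all cells that meet $B_1(0,D)$. They cover $B_1(0,D)$. Since $|h|\le D$ on this ball, all points of these cells satisfy $|\ell|\le D+W+1=D'-3$.

Orient the paths and list them as $H_0,\dots,H_\mu$, where $H_0$ starts at the origin. We call $u_d$ the *height* of $u$. It is constant on each cell and does not affect $\ell$.

*Step 1: Separating the ends.* Number the ports $1,\dots,2\mu+1$ by non-increasing height. Let port $i$ be $[y,g]$. Let $j$ be the first coordinate in which $y-\frac12e_1$ has maximum absolute value, and let $\sigma=\pm1$ be the sign of that entry. Extend the path within its cell by the *staircase*
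$$[y+s\sigma e_j,\,g+\sigma],\ [y+s\sigma e_j,\,g]\qquad\text{for }s=1,\dots,5i.$$

At stage $s$, we have $N=D+\frac32+s$, and $j$ is the unique coordinate of $y+s\sigma e_j-\frac12e_1$ of maximum absolute value. A staircase point thus determines $s$, $j$, $\sigma$, and $y$, and then also the odd tier $g$. Hence the staircases are disjoint from each other and from the original paths.

Let $V_0$ be the vertex set of the extended paths, $K$ its maximum height, and $q_i$ the end of staircase $i$. The points $q_i$ have odd tier. Their first $n$ coordinates differ pairwise by at least 5 in the 1-norm.

*Step 2: Risers.* From each $q_i$, continue by a straight unit path in direction $e_d$, called a *riser*. For $b=1,\dots,\mu$, the risers at the end of $H_{b-1}$ and at the start of $H_b$ stop at height $K+2b$. The last riser, at the end of $H_\mu$, stops at a point $q^*$ of height $K+2\mu+\lceil|x|\rceil+D'+2$.

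Different risers are not adjacent. Suppose that a point of $V_0$ is within distance 1 of a riser point above $q_i$. Its value of $N$ is at least $D+\frac32+5i-1$, so it lies on a staircase numbered $i$ or higher. Its height is then at most that of $q_i$, so it is $q_i$ itself.

*Step 3: Bridges.* For $b=1,\dots,\mu$, we join the two riser tops in the hyperplane of height $K+2b$. Call the points where the lines of the other risers meet this hyperplane *obstacles*. The *bridge* is a shortest unit path between the two tops that stays in the hyperplane, satisfies $|\ell|\le D'$, and keeps distance greater than 1 from all obstacles.

Such a path exists. The grid points of the hyperplane with $|\ell|\le D'$ form a connected set, because steps $\pm e_1$ can compensate for the change of $\ell$ caused by any other step. Any portion of a path within distance 1 of an obstacle can be rerouted through the points at 1-norm distance 2 or 3 from it. These points form a connected set, satisfy $|\ell|\le D'$, and have 1-norm distance at least 2 from the other obstacles.

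A bridge has no chords, since it is shortest. It is not adjacent to $V_0$ or to another bridge, since the heights differ by at least 2. It touches risers only at its two ends.

*Step 4: Reaching $x$.* Finish with a shortest unit path from $q^*$ to $x$ in the union of the ray $\{q^*+se_1:s\ge0\}$ and the half-space $\{\ell\ge\ell(x)\}$. The grid points of this union form a connected set, and the path has no chords. All earlier points have $|\ell|\le D'\le\ell(x)-2$, so none is adjacent to the half-space. By its height, the ray touches earlier points only at $q^*$.

*Step 5: The three properties.* Let $H$ be the resulting path and $V$ its vertex set. Steps 2–4 create no adjacencies other than edges of $H$, which proves (i). An edge of $H$ with an end in $V_0$ either lies in a cell or is incident with some $q_i$. As $q_i$ has odd tier, (7) gives (ii).

For (iii), Proposition 1 and (6) settle the case $\ell(w-u)\le2D'$. Otherwise $\ell(w)>D'$, because $\ell\ge-D'$ on $V$. Also $\ell(u)<\ell(w)<\ell(x)$. Hence $w$ lies on the ray, and $u$ is outside the half-space.

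- If $u$ lies on the ray or on the last riser, then $w-u$ is in the span of $e_1$ and $e_d$. Thus $f(w-u)\le c_{uw}/141$, and (iii) follows from $c_{uw}\ge\sqrt2$.
- In all other cases, the heights give $c_{uw}\ge|x|+D'+2\ge f(w)-f(u)+2$. □
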